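# Attaining the Isoperimetric Bound on Cache Misses, up to Constant Factors, on Vertex-Transitive Grids

Claude

*Autonomous unpublished manuscript*

Frumkin and Van der Wijngaart bounded the cache misses of a local operator from below using the surface-to-volume ratio of an isoperimetric body whose *surface* is about as large as the cache. Such a body usually does not fit into the cache, so it is not clear that the bound can be attained. We show that it can, up to constant factors, on every finite connected vertex-transitive grid. We consider pointwise computations and caches with one-word lines. If the ratio is at most 1, then a fully associative cache with optimal replacement, enlarged by an absolute constant factor, needs at most nine times as many replacement loads as the lower bound. Neither constant depends on the degree of the grid or on the radius of the operator.

The proof rests on a geometric theorem. Any set containing at most half of such a grid can be built up one vertex at a time, with a boundary that never exceeds an absolute constant times its final size. It follows that these grids have nested, approximately isoperimetric sets of all sizes up to half the grid, and that their pathwidth is linear in their treewidth. Next, with constants depending on the degree, we attain the bound on a direct-mapped cache with a chosen data layout. With optimal replacement we also attain it by one evaluation order for all cache sizes. Finally, we give a grid without transitive symmetry on which the bound is far from the truth.

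## 1 Introduction

Frumkin and Van der Wijngaart [1] study how many values must be reloaded into a cache of size $S$ when a local operator is evaluated on a grid. Their lower bound uses sets of *surface* $3S$, whereas their algorithms cover the grid with sets of *volume* $S$. On a $d$-dimensional structured grid the first kind of set gives a rate of order $S^{-1/(d-1)}$ per grid point, and the second gives $S^{-1/d}$. For structured grids the smaller rate is reached by moving a flat front along a prism [2, 4]. It is remarked in [1], without proof, that the lower bound is tight for structured grids, for FFT grids, and for grids that have good coverings.

In this paper we show that symmetry alone makes the bound tight, up to constant factors in the number of loads and in the cache size. The result covers periodic grids of any dimension, wrapped butterflies, and the connected Cayley graphs of all finite groups. We do not need to know what the isoperimetric bodies look like.

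The difficulty lies inside the body. A small surface says that little data is exchanged with the outside. It does not say that the interior can be traversed with a small working set. Our main result, the Sweep Theorem, says that in a connected vertex-transitive grid this is always possible. If $F$ contains at most half of the vertices, then *every* set of at most $|F|$ vertices has pathwidth $O(|\partial F|)$, with an absolute constant.

Repeated bisection by cuts of size $O(|\partial F|)$ would lose a factor $\log|F|$. To remove it, we use the translates of $F$ to define a metric on the grid. Either this metric branches at every scale, and the cuts shrink geometrically, or at some scale the grid looks like a tube. In the tube, counting translates produces a coordinate all of whose level sets are small.

We start with a version of the lower bound of [1] whose constants do not depend on the degree. Then we prove the matching upper bound, the Sweep Theorem, and two geometric consequences. We finish with direct-mapped caches, caches of unknown size, and an example showing that the symmetry assumption cannot simply be dropped.

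## 2 Caches, Grids and Sweeps

*Grids and boundaries.* A grid is a connected graph $G=(V,E)$ of finite maximum degree $\Delta$. We write $N[x]$ for the set consisting of $x$ and its neighbors. The boundary $\partial F$ is the set of vertices outside $F$ that have a neighbor in $F$. The grid $G^r$ joins distinct vertices at distance at most $r$. We write $\partial_2F$ for the boundary of $F$ in $G^2$.

*Local operators.* On a finite grid we compute $q=Ku$, where $q(x)$ depends on all $u(y)$ with $y\in N[x]$. The values of $q$ may be computed in any order. The computation is pointwise: all arguments of $q(x)$ must be in the cache when it is evaluated. A symmetric operator of radius $r$ is an operator of this kind on $G^r$.

*Cache model.* The cache holds $S\ge\Delta+1$ values of $u$, one per line, and is initially empty. Only loads of $u$ are counted. The first load of a value is *cold*, and each later one is a *replacement load*. A *schedule* specifies the order of evaluation, the loads and the evictions. A vertex is *repeated* if its value is loaded more than once.

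Let $\rho(S)$ be the least number of replacement loads of any schedule. This is the optimum for a fully associative cache with optimal replacement. It is a lower bound for every other associativity and replacement policy.

*Isoperimetric bodies.* Put
$$\alpha(S)=\min\Big\{\frac{|\partial_2F|}{|F|}:\ 0<|F|\le \frac{|V|}2,\ \ |\partial_2F|\le 3S\Big\},$$
with $\alpha(S)=\infty$ if there is no such set. The *isoperimetric bound* is
$$\Lambda(S)=\max\big\{0,\ \min(\alpha(S),1)\,|V|-3S\big\}.$$
In [1] the surface of $F$ consists of the points of $F$ with a neighbor outside. Its size differs from $|\partial_2F|$ by a factor of at most $\Delta^2$. Using $\partial_2$ keeps the degree out of our constants.

*Sweeps.* A sweep of a finite set $U$ is a linear order on it. Its width is the maximum of $|U\cap\partial P|$ over the initial segments $P$. The least width $\omega(U)$ of a sweep equals the pathwidth of the subgraph induced by $U$ [6]. It does not increase on passing to a subset.

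Suppose that $U$ is partitioned into $U_1,U_2,X$ with no edge between $U_1$ and $U_2$. Listing the three parts in this order gives
$$\omega(U)\le |X|+\max\{\omega(U_1),\omega(U_2)\}.\tag{1}$$

*Homogeneous grids.* We call $G$ *homogeneous* if a group $\Gamma$ of automorphisms acts transitively on $V$ with finite vertex stabilizers. This includes all finite vertex-transitive grids and all Cayley graphs of finitely generated groups. If $G$ is homogeneous, then so is $G^r$.

Let $\kappa$ be the order of a stabilizer, and give a set $\Omega\subseteq\Gamma$ the weight $\nu(\Omega)=|\Omega|/\kappa$. Exactly $\kappa$ elements map one given vertex to another. Hence, for each vertex $x$ and each finite set $X$,
$$\nu\{g: x\in gX\}=\nu\{g: gx\in X\}=|X|.\tag{2}$$

## 3 A lower bound on replacement loads

The following bound uses the phase argument of [1, 3] and needs no symmetry. We include the proof because our conventions differ from those of [1].

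**Theorem 1.** *On every finite grid, $\rho(S)\ge\Lambda(S)/9$.*

*Proof.* Take a schedule with $\rho$ replacement loads. It has at most $\rho$ repeated vertices, and they account for at most $2\rho$ loads. Place a break immediately after every $S$-th of these loads. Place one more immediately after the $\lceil|V|/2\rceil$-th cold load. The $k\le 2\rho/S+1$ breaks divide the schedule into phases.

Let $F_i$ consist of the non-repeated vertices that are loaded in phase $i$ and are not in the cache at any break. The extra break ensures that $|F_i|\le|V|/2$. With $D=\rho+kS\le3\rho+S$, we have $\sum_i|F_i|\ge|V|-D$.

Let $y\in\partial_2F_i$. Then $y$ and some $x\in F_i$ are arguments of the same value of $q$, so $y$ is in the cache during phase $i$. Since $y\notin F_i$, either it is in the cache at a break bounding this phase, or it is a repeated vertex loaded in this phase. Therefore $|\partial_2F_i|\le3S$, and
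$$\sum_i|\partial_2F_i|\le 2kS+2\rho=2D.$$
Writing $\bar\alpha=\min(\alpha(S),1)$, we obtain $\bar\alpha(|V|-D)\le2D$. Thus $\bar\alpha|V|\le3D\le9\rho+3S$. ∎

## 4 Homogeneous Grids

### 4.1 Covering by Swept Bodies

Put $C_0=4\cdot10^5$ and $C_1=3C_0+7$. We have not tried to optimize these constants.

**Theorem 2.** *On every finite homogeneous grid,*
$$\rho(C_1S)\le\max\{0,\ \alpha(S)|V|-3S\}.$$
*In particular, if $\alpha(S)\le1$, then*
$$\rho(C_1S)\le\Lambda(S)\le9\rho(S).$$
*If $\alpha(S)>1$, then $\rho(C_1S)\le\Delta\Lambda(S)$.*

We deduce this from the following theorem, which is proved in Sections 4.2–4.4.

**Theorem 3 (Sweep Theorem).** *Let $G$ be a homogeneous grid, finite or infinite. Let $F$ be a finite set of vertices with $0<|F|\le|V|/2$. Then every set $U$ with $|U|\le|F|$ satisfies*
$$\omega(U)\le C_0\,|\partial F|.$$
*In particular, $F$ has a sweep in which every initial segment $P$ satisfies $|\partial P|\le(C_0+1)|\partial F|$.*

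The last assertion follows from the first because $\partial P\subseteq(F\cap\partial P)\cup\partial F$.

*Proof of Theorem 2.* For the first inequality we may assume that $\alpha(S)$ is finite. Let $F$ attain it. Theorem 3, applied to $G^2$, gives an order $x_1,\dots,x_m$ of $F$ with
$$|\partial_2\{x_1,\dots,x_i\}|\le3(C_0+1)S\quad\text{for all } i.$$

A *round* on $F$ starts with an empty cache. In step $i$ it evaluates $q$ at those points of $N[x_i]$ where $q$ is not yet known, loading arguments on demand. Then it discards $u(x_i)$, which is never needed again. During step $i$ all cached values belong to $\{x_i\}\cup\partial_2\{x_1,\dots,x_i\}$. So $3(C_0+1)S+1$ words suffice, and no value is loaded twice in the round.

List the elements $g\in\Gamma$ in uniformly random order, and perform the translated round on each $gF$. This computes all of $q$. A value $u(y)$ is loaded only in rounds with $y\in gF\cup g\partial_2F$, and never after the first round with $y\in gF$.

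There are $\kappa|\partial_2F|$ elements with $y\in g\partial_2F$. Each precedes all the $\kappa|F|$ elements with $y\in gF$ with probability $1/(\kappa|F|+1)$. The expected number of replacement loads of $u(y)$ is therefore at most $\alpha(S)$. Hence some order of $\Gamma$ gives at most $\alpha(S)|V|$ replacement loads in total.

Now use $3S$ further words to hold $3S$ of the repeated values permanently, or all of them if there are fewer. Each value held saves at least one replacement load. This proves the first inequality, and Theorem 1 gives the second statement.

If $\alpha(S)>1$, hold any $\min(3S,|V|)$ values permanently and load the others at each use. A value is used at most $\Delta+1$ times, which proves the last statement. ∎

The bound in [1] has the form $S|V|/v$, where $v$ is the volume of a body with $3S$ surface points in the sense of that paper. If $v\le|V|/2$, such a body has $|\partial_2F|\le3\Delta^2S$, and Theorem 2 gives
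$$\rho(C_1\Delta^2S)\le 3\Delta^2\,S|V|/v.$$
So on homogeneous grids of bounded degree the bound is also attained in its original form, up to constant factors.

### 4.2 Overlap Metric

From here to the end of Section 4.4, $G$ is homogeneous. We first show that a sweep of one set yields sweeps of all others.

**Lemma 4.** *For finite sets $A\ne\emptyset$ and $U$,*
$$\omega(U)\le\omega(A)+|U|\,\frac{|\partial A|}{|A|}.$$

*Proof.* We use induction on $|U|$, the empty set being trivial. By (2),
$$\sum_g|U\cap gA|=\kappa|U||A|,\qquad \sum_g|U\cap g\partial A|=\kappa|U||\partial A|.$$
So for some $g$ the set $U_1=U\cap gA$ is nonempty and $X=U\cap g\partial A$ satisfies $|X|\le|U_1||\partial A|/|A|$. Apply (1), using $\omega(U_1)\le\omega(A)$ and the induction hypothesis for $U_2=U\setminus(U_1\cup X)$. ∎

For a finite nonempty set $A$, define
$$f_A(x,y)=\nu\{g: x,y\in gA\},\qquad \delta_A(x,y)=|A|-f_A(x,y).$$
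Both functions are symmetric and $\Gamma$-invariant. By (2),
$$\delta_A(x,y)=\nu\{g: x\in gA,\ y\notin gA\},$$
so $\delta_A$ satisfies the triangle inequality and is a pseudometric. Also by (2),
$$\sum_yf_A(x,y)=|A|^2,\qquad\qquad \delta_A(x,y)\le|\partial A|\quad\text{for } xy\in E.\tag{3}$$
The inequality holds because $x\in gA$ and $y\notin gA$ imply $y\in g\partial A$.

Now fix $F$ as in Theorem 3, and put $m=|F|$, $b=|\partial F|\ge1$ and $\delta=\delta_F$. The identity in (3), together with $|V|\ge2m$, shows that for each $x$
$$|\{y:\delta(x,y)\le m/2\}|\le2m,\qquad \delta(x,y)\ge m/2\ \text{ for some } y.\tag{4}$$

For integers $j\ge0$ let
$$\lambda_j=\frac{m}{2000\cdot3^j}.$$
Call $j$ a *scale* if $\lambda_j\ge b$. For a scale $j$, let $H_j$ be the graph on $V$ that joins distinct $x,y$ whenever $\delta(x,y)\le\lambda_j$. It is $\Gamma$-invariant. By (3) it contains $G$, so it is connected. From (4) we get:
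$$\text{balls of radius }1000\cdot3^j\text{ in }H_j\text{ have at most }2m\text{ vertices, and }\operatorname{diam}H_j\ge1000\cdot3^j.\tag{5}$$
The symbols $\partial$ and $\omega$ continue to refer to $G$.

**Definition.** A *$t$-fork* in a graph consists of a shortest path with $2t$ edges and a vertex $y$, such that $y$ has distance exactly $t$ both from the path and from its midpoint. A scale $j$ is *branching* if $H_j$ has a $3^j$-fork, and *tubular* otherwise.

Theorem 3 follows from Lemmas 5 and 6, which treat the two possible cases.

### 4.3 Branching Scales

**Lemma 5.** *If no scale is tubular, then $\omega(U)\le198000\,b$ whenever $|U|\le m$.*

*Proof.* Let $j$ be a scale, and let $v(s)$ be the size of a ball of radius $s$ in $H_j$. A $t$-fork yields a $t'$-fork for every $t'\le t$: shorten the path at both ends, and move $y$ along a shortest path towards the midpoint.

In a $(2s+1)$-fork, the midpoint, the two ends and $y$ have pairwise distances at least $2s+1$. The balls of radius $s$ around these four vertices are disjoint, so $v(3s+1)\ge4v(s)$. Apply this with $2s+1=3,9,\dots,3^j$. It gives $4^jv(1)\le v((3^{j+1}-1)/2)$, which is at most $2m$ by (5). Thus
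$$|\{y:\delta(x,y)\le\lambda_j\}|\le2m\,4^{-j}\quad\text{for every } x.\tag{6}$$

We prove by induction on $n=|U|\le m$ that
$$\omega(U)\le\phi(n):=18000\,b+180000\,b\,(n/m)^{1/5}.$$
This is clear for $n<18000\,b$. Otherwise let $j$ be least with $4^j\ge4m/n$. Then $4^j<16m/n$. Since $\log_43<4/5$, we have $3^j<9(m/n)^{4/5}$, and so
$$\lambda_j>\frac{m^{1/5}n^{4/5}}{18000}\ge\frac n{18000}\ge b.$$
Hence $j$ is a scale. By (6), each $x\in U$ has $\delta(x,y)>\lambda_j$ for at least $n/2$ vertices $y\in U$. Therefore
$$\frac1\kappa\sum_g|U\cap gF|\,|U\setminus gF|=\sum_{x,y\in U}\delta(x,y)\ge\frac{n^2\lambda_j}2,\qquad \frac1\kappa\sum_g|U\cap g\partial F|=nb.$$

Comparing the sums, we find $g$ for which $n_1=|U\cap gF|$ and $n_2=|U\setminus gF|$ are positive and $X=U\cap g\partial F$ satisfies
$$|X|\le\frac{2b}{n\lambda_j}\,n_1n_2\le\frac{2b}{\lambda_j}\min(n_1,n_2)\le\phi'(n)\min(n_1,n_2).$$
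The set $X$ separates $U\cap gF$ from the rest of $U$. By (1), the induction hypothesis and the concavity of $\phi$,
$$\omega(U)\le\phi'(n)\min(n_1,n_2)+\phi(\max(n_1,n_2))\le\phi(n).\qquad∎$$

### 4.4 A Tubular Scale

**Lemma 6.** *If some scale is tubular, then $\omega(U)\le396000\,b$ whenever $|U|\le m$.*

*Proof.* Let $j$ be a tubular scale, and put $t=3^j$ and $\lambda=\lambda_j$. In this proof distances and balls are taken in $H_j$. By (5) there is a shortest path $p_{-500t},\dots,p_{500t}$. Put $o=p_0$. Let $B(s)$ be the ball of radius $s$ around $o$, and let $v(s)=|B(s)|$.

*Step 1: the tube.* We claim that
$$\text{a vertex at distance }R\le240t\text{ from }o\text{ is within distance }2t\text{ of }p_R\text{ or of }p_{-R}.\tag{7}$$
Let $x$ be such a vertex, and let $p_i$ be a vertex of the path nearest to it. Then $\operatorname{dist}(x,p_i)\le R$, so $|i|\le2R\le480t$.

Suppose that $\operatorname{dist}(x,p_i)\ge t$. On a shortest path from $p_i$ to $x$, take the vertex at distance $t$ from $p_i$. Together with $p_{i-t},\dots,p_{i+t}$ it forms a $t$-fork, which is impossible. Hence $\operatorname{dist}(x,p_i)<t$. It follows that $\big||i|-R\big|<t$, which proves (7).

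*Step 2: rounded balls.* For each integer $s_0\ge0$ there are an integer $s$ with $s_0\le s<s_0+t$ and a set $A$ such that
$$B(s)\subseteq A\subseteq B(s+1),\qquad |\partial A|\le\frac{4000\,b}{m}\,v(s_0+t).\tag{8}$$
To see this, let $A_{s,i}$ be the set of vertices at $\delta$-distance at most $ib$ from $B(s)$. For $0\le i\le\lfloor\lambda/b\rfloor$ it lies between $B(s)$ and $B(s+1)$. By (3), for $i<\lfloor\lambda/b\rfloor$,
$$\partial A_{s,i}\subseteq A_{s,i+1}\setminus A_{s,i}\subseteq B(s+1)\setminus B(s).$$
These boundaries are pairwise disjoint subsets of $B(s_0+t)$. Their number is $t\lfloor\lambda/b\rfloor\ge t\lambda/(2b)=m/(4000b)$, so the smallest satisfies (8).

We use (8) twice. Put $T=B(4t)$. By (7), $T$ is covered by the balls of radius $3t$ around $o$, $p_{3t}$ and $p_{-3t}$, so $v(4t)\le3v(3t)$. Taking $s_0=3t$ gives a set $A'\subseteq T$ with $|\partial A'|/|A'|\le12000\,b/m$. By Lemma 4,
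$$\omega(U)\le\omega(T)+12000\,b.\tag{9}$$

Taking $s_0=111t$ gives an integer $s$ with $111t\le s<112t$ and a set $A$. Put $a=|A|$, $\beta=|\partial A|\ge1$ and $f=f_A$. By (5) and (8), $\beta\le8000\,b$. In view of (9), it remains to prove that $\omega(T)\le48\beta$.

*Step 3: a coordinate on $T$.* The translate $gA$ lies between the balls of radii $s$ and $s+1$ around $go$. If it contains some but not all of $T$, then $|\operatorname{dist}(go,o)-s|\le5t$. By (7), $g$ then belongs to one of the disjoint sets
$$\Gamma^\pm=\{g:\operatorname{dist}(go,p_{\pm s})\le7t\}.$$
Define
$$\psi^\pm(x)=\nu\{g\in\Gamma^\pm:x\in gA\}.$$
All other translates contain $T$ or miss it, so by (2) the sum $\psi^++\psi^-$ is constant on $T$. Moreover $|\psi^+(x)-\psi^+(x')|\le\delta_A(x,x')\le\beta$ for every edge $xx'$ of $G$.

**Claim.** *If $y\in T$, $z\in V$ and $a/4<f(z,y)<3a/4$, then*
$$|f(z,x)-f(z,y)|=|\psi^+(x)-\psi^+(y)|\quad\text{for all }x\in T.\tag{10}$$

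Let $Z$ be the set of vertices whose distance from $o$ differs from $s$ by at most $11t$. By (7), $|Z|\le2v(13t)$. The eight balls of radius $13t$ around $p_{\pm14t},p_{\pm42t},p_{\pm70t},p_{\pm98t}$ are disjoint and lie in $B(s)\subseteq A$. Hence $|Z|\le a/4$.

Let $R=\operatorname{dist}(z,o)$. Two ranges of $R$ contradict the hypothesis of the claim.

- If $R<11t$, then $gA$ contains both $y$ and $z$ whenever $go\in B(s-11t)$. By (2), $f(z,y)\ge v(s-11t)\ge v(s+1)-|Z|\ge3a/4$.
- If $R>2s-9t$, then $y,z\in gA$ forces $s-9t\le\operatorname{dist}(go,o)\le s+5t$. So $go\in Z$, and by (2), $f(z,y)\le a/4$.

Thus $11t\le R\le2s-9t$, and (7) applies. Suppose that $z$ is within distance $2t$ of $p_R$. Then
$$\operatorname{dist}(z,go)\le|R-s|+9t\le s\quad\text{for }g\in\Gamma^+,$$
$$\operatorname{dist}(z,go)\ge R+s-9t>s+1\quad\text{for }g\in\Gamma^-.$$
So $z$ lies in $gA$ for all $g\in\Gamma^+$ and for no $g\in\Gamma^-$. Consequently $f(z,\cdot)-\psi^+$ is constant on $T$. If instead $z$ is near $p_{-R}$, then in the same way $f(z,\cdot)-\psi^-$ is constant on $T$. In both cases (10) follows.

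*Step 4: all levels of the coordinate are thin.* If $a<6\beta$, then $\omega(T)\le|T|\le a<6\beta$, and we are done. Otherwise $(a/4,3a/4]$ contains $\lfloor a/(6\beta)\rfloor\ge a/(12\beta)$ disjoint intervals of the form $(\tau,\tau+3\beta]$. By (3), at most $4a$ vertices $x$ have $f(o,x)>a/4$. So one of these intervals satisfies
$$|\{x:\tau<f(z,x)\le\tau+3\beta\}|\le48\beta\tag{11}$$
for $z=o$. By transitivity, (11) holds with the same $\tau$ for every $z$.

Fix $y\in T$, and let $z$ travel along a path of $G$ from $y$ to $p_{500t}$. The value $f(z,y)$ starts at $a$. It ends at $0$, because $\operatorname{dist}(y,p_{500t})>2(s+1)$. By (3) it changes by at most $\beta$ in each step. Hence some $z$ has
$$\tau+\beta<f(z,y)\le\tau+2\beta.$$
The claim applies to this $z$. By (10) and (11), at most $48\beta$ vertices $x\in T$ satisfy $|\psi^+(x)-\psi^+(y)|\le\beta$.

Now sweep $T$ in order of increasing $\psi^+$. If an initial segment $P$ ends with $y$, then each $x\in T\cap\partial P$ has $\psi^+(y)\le\psi^+(x)\le\psi^+(y)+\beta$. Therefore $\omega(T)\le48\beta$. ∎

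This completes the proof of Theorem 3, and hence of Theorem 2.

### 4.5 Nested Isoperimetric Bodies

The hypercube has an ordering whose initial segments all solve the isoperimetric problem [13]. Exact solutions need not be nested in other homogeneous grids, even in Cayley graphs of $\mathbb Z$ [14]. Approximate solutions can always be nested. Let
$$I(n)=\min\{|\partial F|:F\text{ finite},\ n\le|F|\le|V|/2\}.$$

**Corollary 7.** *In a homogeneous grid, for every integer $M\le|V|/2$ there are distinct vertices $x_1,\dots,x_M$ such that*
$$|\partial\{x_1,\dots,x_n\}|\le2(C_0+2)\,I(n)\quad\text{for all } 1\le n\le M.$$

*Proof.* For $k\ge0$, let $n_k$ be the largest $n\in\{0,\dots,M\}$ with $I(n)\le2^k$. Let $F_k$ attain $I(n_k)$. List $F_0,F_1,\dots$ in turn, each in the order given by Theorem 3, and skip vertices already listed.

Given $n$, let $k$ be least with $2^k\ge I(n)$. Then $|F_k|\ge n$. So the first $n$ vertices form a set $F_0\cup\dots\cup F_{i-1}\cup P$, where $i\le k$ and $P$ is an initial segment of $F_i$. Its boundary has at most $2^i+(C_0+1)2^i$ vertices, and $2^i\le2I(n)$. ∎

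In general graphs the pathwidth can exceed the treewidth by a factor of order $\log|V|$ [7]. Symmetry removes this factor.

**Corollary 8.** *A finite connected vertex-transitive graph of treewidth $k$ has pathwidth at most $(C_0+4)(k+1)$.*

*Proof.* A graph of treewidth $k$ has a set $X$ of at most $k+1$ vertices whose removal leaves components of size at most $|V|/2$ (see [7]). If $|X|\ge|V|/4$, then $\omega(V)\le|V|\le4|X|$. Otherwise some union $F$ of components has $|V|/4\le|F|\le|V|/2$, and $\partial F\subseteq X$. Theorem 3 and Lemma 4 give $\omega(V)\le C_0|X|+4|X|$. ∎

## 5 Other Caches and Other Grids

### 5.1 Direct Mapping and Unknown Cache Size

The schedule of Theorem 2 controls the evictions and depends on $S$. For bounded degree, either feature can be removed. For the direct-mapped cache we choose the memory layout, as is done for unstructured grids in [1].

**Proposition 9.** *Let $G$ be any finite grid.*

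*(a) For each $S\ge\Delta+1$, put $S'=2(S+\Delta^2+1)$. There are an evaluation order and a layout of $u$ within $2|V|+S'$ consecutive addresses for which a direct-mapped cache of $S'$ words makes at most $\Delta\rho(S)$ replacement loads.*

*(b) There is one evaluation order such that, for every $S\ge\Delta+1$, a fully associative cache of $17S$ words with optimal replacement makes at most $8\Delta\rho(S)$ replacement loads.*

*Proof.* Part (b) is proved in the Appendix. For (a), take an optimal schedule for size $S$. Color each non-repeated vertex by the cache word that it occupies. Color the repeated vertices with $\Delta^2+1$ further colors, so that any two at distance at most 2 differ.

Split the $S'/2$ color classes into at most $S'$ parts, each of size at most $\lceil2|V|/S'\rceil$. Store the $i$-th part at the first addresses congruent to $i$ modulo $S'$. Keep the evaluation order and load on demand.

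The arguments of one value of $q$ occupy distinct cache words. A non-repeated value meets no conflict between its first and last use. Each of the at most $\rho(S)$ repeated values is loaded at most $\Delta+1$ times. ∎

On a homogeneous grid, apply the proposition with $C_1S$ in place of $S$. By Theorem 2, the numbers of replacement loads are then at most $\Delta^2\Lambda(S)$ in (a) and $8\Delta^2\Lambda(S)$ in (b).

### 5.2 A Grid on Which the Bound Is Not Attained

Take a cubic expander on $n$ vertices, so that $|\partial F|\ge c|F|$ for all $|F|\le n/2$, with a fixed $0<c\le1$. Join two copies by one edge. One copy $F$ has $|\partial_2F|=4$. Hence $\alpha(S)\le8/|V|$, and $\Lambda(S)=0$ for all $S\ge5$.

However, a schedule for this grid restricts to a schedule for the expander. Theorem 1, applied to the expander, gives $\rho(S)\ge(cn-3S)/9$. So a linear number of replacement loads is necessary until the cache holds a constant fraction of the grid.

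In this grid every nonempty set of at most $n/2$ vertices has surface-to-volume ratio between $c$ and 4. For $S\le n/2$, every covering by sets of size $S$ is therefore optimal up to a constant factor. Thus such coverings alone do not make the bound tight.

## 6 Related Work and Conclusions

Lower bounds by phases go back to Hong and Kung [3], and the isoperimetric form used here is from [1, 2]. For star stencils on structured grids, Hupp and Jacob [4] determined the leading constant of the non-compulsory transfers in two dimensions and bounded it in higher dimensions. They also used pathwidth in this setting. Bender, Kuszmaul, Teng and Wang [5] gave cache-oblivious layouts, in the sense of [17], for well-shaped meshes. Their guarantee concerns the total number of misses, including the cold ones. These upper bounds rely on Euclidean geometry.

The closest structural results known to us are the following.

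- DeVos and Mohar [9] proved that, in a vertex-transitive graph of sufficiently large diameter, a connected set with $k$ boundary vertices and at most half of all vertices has size $O(k^3)$, unless the graph is ring-like.
- Le Coz and Gournay [11] used isoperimetry to bound separators of subgraphs from below. Theorem 3 is a bound in the other direction.
- Mukherjee [12] compares exact and monotone isoperimetric profiles, also using intersections of translates. Corollary 7 contains a comparison of this kind, for which we claim no priority. Its point is that the sets are nested.

Several of our tools are borrowed. Averaging over automorphisms is classical; see Babai and Szegedy [8]. The fork count, with its exponent $\log_34$, and the one-dimensional shape of fork-free graphs follow an idea of Benjamini, Finucane and Tessera [10]. We apply it to the overlap metric instead of the graph metric. Extracting a sparse cut from a sum of cut metrics is as in [15]. Covering by translates in random order is a standard device, used for example in [16].

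We have shown that, for one-word lines, the lower bound of [1] can be improved only by constant factors in the number of loads and the cache size on any finite homogeneous grid of bounded degree. When $\alpha(S)\le1$, our form of the bound is tight with constants independent of the degree. To our knowledge this, the Sweep Theorem and Corollary 8 are new. The constant $C_0$ is large, and the schedule assumes that an isoperimetric body is given. We have not treated longer cache lines or least-recently-used replacement.

## Appendix: Merging Schedules

We prove Proposition 9(b). In a given evaluation order, the *span* of $y$ is the interval from the first to the last point of $N[y]$. The *depth* of a set of vertices is the largest number of their spans that contain one point. If $V\setminus Y$ has depth $D$, then $D+\Delta+1$ words suffice for at most $\Delta|Y|$ replacement loads: keep each value outside $Y$ throughout its span, and load the others at each use.

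Put $S_1=\Delta+1$. While $\rho(S_j)>0$, let $S_{j+1}$ be the least $S\ge2S_j$ with $\rho(S)\le\rho(S_j)/2$. The sequence ends with $\rho(S_J)=0$. An optimal schedule for $S_j$ gives an order $\sigma_j$ and a set $X_j$ of repeated vertices. Here $|X_j|\le\rho(S_j)$, and $V\setminus X_j$ has depth at most $S_j$ in $\sigma_j$.

For $j=J,\dots,1$ we construct an ordered partition $\mathcal P_j$ of $V$ and a set $Y_j\supseteq X_j$, such that $N[y]$ lies in one block whenever $y\notin Y_j$. Let $\pi_j$ be the order that lists the blocks in turn, each sorted by $\sigma_j$. Then $V\setminus Y_j$ has depth at most $S_j$ in $\pi_j$.

Start with $\mathcal P_J=\{V\}$ and $Y_J=\emptyset$. To obtain $\mathcal P_{j-1}$ from $\mathcal P_j$, go through $\pi_j$. Make a new cut whenever at least $S_j$ spans of vertices in $X_{j-1}\setminus Y_j$ have begun since the last new cut. Fewer than $2S_j$ such spans begin in any resulting block.

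Form $Y_{j-1}$ by adding to $Y_j$ the set $X_{j-1}$ and all vertices whose spans cross a new cut. There are at most $|X_{j-1}|/S_j$ new cuts, and each adds at most $S_j$ vertices. So $|Y_{j-1}|\le|Y_j|+2|X_{j-1}|$, which gives $|Y_j|\le4\rho(S_j)$.

The required order is $\pi_1$. The blocks of $\mathcal P_{j-1}$ are intervals of $\pi_1$ and appear in the same order as in $\pi_j$. Consider the vertices of $Y_{j-1}\setminus Y_j$ whose spans meet a given block. At most $2S_j$ of these spans cross an end of the block. The others lie inside the block and belong to vertices of $X_{j-1}$, so there are fewer than $2S_j$ of them. Hence the depth of $V\setminus Y_j$ in $\pi_1$ is at most
$$S_1+4(S_2+\dots+S_j)\le8S_j.$$

Finally, given $S$, let $i$ be the last index with $S_i\le S$. If $\rho(S_i)\le2\rho(S)$, take $j=i$. Otherwise $i<J$ and $S<S_{i+1}\le\max(S,2S_i)$, and we take $j=i+1$. In both cases $S_j\le2S$ and $\rho(S_j)\le2\rho(S)$. So $8S_j+\Delta+1\le17S$ words suffice for at most $\Delta|Y_j|\le8\Delta\rho(S)$ replacement loads. ∎

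## References

1. M. Frumkin, R. F. Van der Wijngaart. Minimizing cache misses in scientific computing using isoperimetric bodies. arXiv:cs/0205062.
2. M. Frumkin, R. F. Van der Wijngaart. Efficient cache use for stencil operations on structured discretization grids. arXiv:cs/0007027.
3. J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC 1981.
4. P. Hupp, R. Jacob. Tight bounds for low dimensional star stencils in the parallel external memory model. arXiv:1205.0606.
5. M. A. Bender, B. C. Kuszmaul, S.-H. Teng, K. Wang. Optimal cache-oblivious mesh layouts. arXiv:0705.1033.
6. N. G. Kinnersley. The vertex separation number of a graph equals its path-width. Inform. Process. Lett. 42 (1992).
7. H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. J. Algorithms 18 (1995).
8. L. Babai, M. Szegedy. Local expansion of symmetrical graphs. Combin. Probab. Comput. 1 (1992).
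9. M. DeVos, B. Mohar. Small separations in vertex transitive graphs. arXiv:1110.4885.
10. I. Benjamini, H. Finucane, R. Tessera. On the scaling limit of finite vertex transitive graphs with large diameter. Combinatorica 37 (2017).
11. C. Le Coz, A. Gournay. Separation profiles, isoperimetry, growth and compression. arXiv:1910.11733.
12. M. Mukherjee. Exact and monotone isoperimetric profiles. arXiv:2509.22260.
13. L. H. Harper. Optimal numberings and isoperimetric problems on graphs. J. Combin. Theory 1 (1966).
14. J. Briggs, C. Wells. Phase transitions in isoperimetric problems on the integers. Preprint, 2024.
15. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica 15 (1995).
16. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.
17. M. Frigo, C. E. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. FOCS 1999.
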